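\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\B{\mathcal{B}}
\def\T{\mathcal{T}}
\def\Fam{\mathcal{S}}
\def\Loc{\mathcal{L}}
\def\Jun{\mathcal{J}}
\def\Den{\mathcal{D}}
\def\Rad{\mathcal{R}}
\def\cube{\{\pm1\}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Limits of Learning with Linear, Polygonal,\\ Quadratic and Conic Side Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far $K$ linear, quadratic or second order conic constraints can reduce the Rademacher complexity of a linear model, when the constraints may be designed freely and may use auxiliary variables. Suppose the coefficients are known to be products of hidden signs. We show that, up to a factor $1+\epsilon$, no such system improves on the linear constraints that inspect $O(\log K)$ signs at a time. For $d\times d$ matrices of rank one and $n$ Gaussian examples we find the exact order of the best achievable complexity, $d/\sqrt{n\min\{d,\log K\}}$. Constraints of these types therefore need about $d^2/\log K$ examples on a task where one semidefinite constraint needs $O(d)$. It also follows that a constant factor approximation of the positive semidefinite cone by linear or second order cone programs has size $2^{\Omega(d)}$. This is optimal, and improves Fawzi's bounds of $2^{\Omega(\sqrt d)}$ for containment and $2^{\Omega(d^{1/3})}$ for Gaussian width. All results are unconditional. They rest on a dimension-free decomposition of smoothed convolutions into nonnegative functions of few variables.
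\end{abstract}

\section{Introduction}\label{sec:intro}

Knowing something about a learning problem and being able to use it are different matters. To be used, the knowledge is typically rewritten as constraints that a solver accepts, and the rewritten version may admit many models that the original knowledge ruled out. Generalization then depends on the rewritten version.

\citet{TR14} showed that many kinds of side knowledge lead to linear, polygonal, quadratic and conic constraints, and they bounded the complexity of the resulting hypothesis spaces. For other convex knowledge they proposed passing to an outer approximation built from such constraints. They noted that the quality of the approximation depends on the structure of the knowledge. This leaves a basic question: \emph{given the knowledge and a budget of $K$ constraints of these types, how small can the complexity be made?} The question concerns all formulations at once, including those with auxiliary variables, which can be exponentially shorter than the obvious ones.

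We answer it for a large family of knowledge that includes low rank and consistency of pairwise relations. Our contributions are the following.
\begin{itemize}
\item We show that every description of size $K$ is matched, up to a factor $1+\epsilon$, by local linear constraints of order $O(\log K)$ (Section \ref{subsec:general}).
\item We determine the best complexity achievable for rank one matrices up to an absolute constant, from polynomial to exponential budgets. We also show that empirical risk minimization can fail below the corresponding sample size (Section \ref{subsec:rank}).
\item We prove optimal exponential lower bounds for replacing a semidefinite constraint by linear, quadratic and conic ones (Section \ref{subsec:psd}).
\item We introduce the tool behind these results, a Fourier-like expansion of nonnegative functions that has nonnegative coefficients and still satisfies Parseval's identity (Section \ref{subsec:tool}).
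\end{itemize}

\subsection*{Motivating examples}
In collaborative filtering, the coefficients form a matrix of low rank. The nuclear norm and the max norm turn this into a constraint under which $O(d)$ examples suffice for a $d\times d$ matrix of rank one \citep{SS05,CRPW12}. Both norms are semidefinite constraints, and one would like a substitute that a linear or second order cone solver can handle. Theorem \ref{thm:rank} shows that every substitute of polynomial size saves at most a factor $O(\log d)$ in sample size over ignoring the rank.

In clustering, the coefficient attached to a pair of unlabeled objects may record whether they are must-link or cannot-link. We know that these relations come from one partition into two groups. The usual encoding checks every small group of objects for consistency, as the triangle inequalities do. Theorem \ref{thm:general} shows that ellipsoids, cones and auxiliary variables add nothing to such checks on groups of logarithmic size.

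\section{Linear, Polygonal, Quadratic and Conic Descriptions}\label{sec:structure}

Hypotheses are linear functions $f(x)=\beta^Tx$ on $\R^p$, with $\beta$ in a convex set $\B$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

\subsection{The size of a description}
\begin{definition}
A \emph{description} of $\B$ is a representation
\[
\B=\{\beta:\ \text{there is $u$ with } (\beta,u)\in\mathcal{A}\text{ and } \|A_j(\beta,u)\|_2\le \ell_j(\beta,u)\text{ for all }j\},
\]
where $u$ is a vector of auxiliary variables, $\mathcal{A}$ is an affine subspace, and $A_j$ and $\ell_j$ are affine maps into $\R^{r_j}$ and $\R$. It has \emph{size} $K\ge1$ if $\sum_j(r_j+1)\le K$.
\end{definition}

A linear inequality is the case $r_j=0$. A convex quadratic constraint $\|A\|_2^2\le\ell$ is the same as $\|(2A,\ell-1)\|_2\le\ell+1$. So all four types of constraints are covered, in any combination. Equations and auxiliary variables are free, the coefficients are arbitrary reals, and the description need not be efficiently computable.

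\subsection{Assumptions leading to sign-structured knowledge}
For $z\in\cube^m$ and $S\subseteq[m]$ write $z^S=\prod_{i\in S}z_i$. Let the $p$ features be indexed by a family $\Fam$ of nonempty subsets of $[m]$, each of size at most $q$. Our knowledge is that the coefficient vector lies in
\[
\T=\{\beta(z):z\in\cube^m\},\qquad \beta(z)=(z^S)_{S\in\Fam},
\]
or in its convex hull. A set $\B$ is \emph{valid} if $\B\supseteq\T$.

\smallskip\noindent\textbf{Must-link and cannot-link:} If $\Fam$ is the edge set of a graph, then $z_iz_j$ says whether objects $i$ and $j$ have the same hidden label.

\smallskip\noindent\textbf{Low rank:} If $\Fam$ is a complete bipartite graph, then $\T$ is the set of rank one sign matrices. Complete $q$-partite hypergraphs give rank one sign tensors. A lower bound for $\T$ also holds for any weaker knowledge, such as a bound on the rank and on the entries.

\subsection{Assumptions leading to local constraints}
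For $D\ge q$, the \emph{local polytope} $\Loc_D$ \citep{SA90} consists of the vectors $(\mu_S)_{S\in\Fam}$ that extend to numbers $(\mu_S)_{|S|\le D}$ with $\mu_\emptyset=1$ and
\[
\sum_{S\subseteq I}\mu_Sz^S\ge0\qquad\text{for all }|I|\le D\text{ and }z\in\cube^I .
\]
In words, on any $D$ of the signs the $\mu_S$ are the moments of a probability distribution. This polygonal set is valid and has a description of size $(2m)^D$.

\section{Generalization Bounds}\label{sec:bounds}

\subsection{Definition of complexity measures}
Given examples $x_1,\dots,x_n$ and independent uniform signs $\sigma_i$, put $g=\sum_i\sigma_ix_i$. The Rademacher complexity, which controls uniform generalization bounds \citep{BM02}, is
\[
\Rad(\B)=\frac1n\,\E\sup_{\beta\in\B}|g^T\beta| .
\]
We use it in two settings.
\begin{itemize}
\item \emph{Completion.} The sample is fixed and each $x_i$ is a multiple of a coordinate vector. The expectation is over $\sigma$, and $\B$ may be tailored to the sample.
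\item \emph{Random design.} The $x_i$ are i.i.d.\ from an integrable law that is invariant under sign changes of the coordinates, such as the standard Gaussian. The set $\B$ is fixed and the expectation includes the sample.
\end{itemize}
In both settings the entrywise product $g\circ\beta(z)$ has the same law as $g$, for every $z$. We write $h_\B(g)=\sup_{\beta\in\B}g^T\beta$. The Gaussian width is $w(\B)=\E h_\B(G)$, with $G$ standard Gaussian.

\subsection{Complexity results with general sign-structured knowledge}\label{subsec:general}

\begin{theorem}[Local constraints are optimal]\label{thm:general}
Let $\B$ be valid and have a description of size $K$.
\begin{enumerate}
\item[(a)] For each $\rho\in[1/4,1)$ there is a constant $C_\rho$ with the following property. If $\eta\in(0,1/2]$ and $D\ge\max\{q,C_\rho\log((K+p)/\eta)\}$, then for every $g\in\R^p$,
\[
\E_z\,h_\B(g\circ\beta(z))\ \ge\ \max_{\mu\in\Loc_D}\sum_{S\in\Fam}\rho^{|S|}g_S\mu_S-\eta\|g\|_1,
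\]
where $z$ is uniform on $\cube^m$.
\item[(b)] Suppose all sets in $\Fam$ have size $q$, and let $\epsilon\in(0,1)$. There is a constant $C_{q,\epsilon}$ such that, for $D\ge C_{q,\epsilon}\log(K+p)$ and every $g$,
\[
\E_z\,h_\B(g\circ\beta(z))\ge(1-\epsilon)\,h_{\Loc_D}(g).
\]
Consequently $\Rad(\B)\ge(1-\epsilon)\Rad(\Loc_D)$, both for completion and for random design.
\end{enumerate}
\end{theorem}

\textit{Intuition:} A conic constraint may involve all the coefficients, but it is no more informative than checks on a few hidden signs. In the setting of (b), let $\Rad^*(K)$ be the infimum of $\Rad(\B)$ over valid descriptions of size $K\ge(2m)^q$. Then
\[
(1-\epsilon)\,\Rad\big(\Loc_{O(\log K)}\big)\ \le\ \Rad^*(K)\ \le\ \Rad\big(\Loc_{\lfloor\log K/\log 2m\rfloor}\big).
\]
A search over all formulations is thus reduced to one explicit sequence of polytopes.

\textit{Relation to standard results:} \citet{CLRS16} and \citet{KMR17} compare linear programs with local polytopes for worst case objectives. They embed a hard objective in a larger set of variables, and the resulting size bounds are at best $2^{m^c}$ for a small constant $c$. Theorem \ref{thm:general} keeps the same variables and the same family $\Fam$, and only changes signs. This is why it applies to the random objective in $\Rad$, and why it can give bounds of size $2^{\Omega(m)}$.

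\subsection{Complexity results with low rank knowledge}\label{subsec:rank}

The two orders in the last display differ by a factor of order $\log m$. For matrices we remove this gap. Here $\beta$ and the $x_i$ are $d\times d$ matrices with $d\ge2$, and $\beta^Tx$ means the entrywise inner product.

\begin{theorem}[Optimal complexity for rank one matrices]\label{thm:rank}
\leavevmode
\begin{enumerate}
\item[(a)] Let the design be standard Gaussian and let $K\ge d^3$. Among the sets $\B$ that have a description of size $K$ and contain all rank one matrices of Frobenius norm one,
\[
\frac{c\,d}{\sqrt{n\min\{d,\log K\}}}\ \le\ \inf_\B\Rad(\B)\ \le\ \frac{C\,d}{\sqrt{n\min\{d,\log K\}}}.
\]
\item[(b)] Let the sample consist of any $n$ distinct entries, so that the $x_i$ are distinct coordinate vectors. Every $\B$ that has a description of size $K$ and contains all rank one sign matrices satisfies $\Rad(\B)\ge c/\sqrt{\log(K+d)}$.
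\end{enumerate}
\end{theorem}

\textit{Intuition:} An optimal use of the budget in (a) is to cut the matrix into strips of about $\log K$ rows and to enforce low rank in each strip by enumeration. No formulation can gain more than a constant factor from the fact that different strips have the same row space.

\textit{Relation to standard results:} In (a), the Frobenius ball has complexity of order $d/\sqrt n$ and the nuclear norm ball has complexity of order $\sqrt{d/n}$. The theorem gives the whole curve between them. In (b), the max norm ball has complexity $O(\sqrt{d/n})$ \citep{SS05}. With polynomially many constraints of our four types, the complexity stays above $c/\sqrt{\log d}$ even when every entry is in the sample.

The loss is not confined to the generalization bound. It affects the learned model as well.

\begin{corollary}\label{cor:erm}
Let $\B$ and $K$ be as in Theorem \ref{thm:rank}(a). Let $\epsilon\in(0,1)$ and $n\le c\epsilon^2d^2/\log K$. Fix $\beta^*$ of Frobenius norm one, and label $n$ standard Gaussian examples by $\beta^*$ without noise. With probability at least $1-2\exp(-c\epsilon^2d^2/\log K)$, some $\hat\beta\in\B$ has zero training error and mean squared test error at least $(1-\epsilon)^2$.
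\end{corollary}

Predicting zero has test error $1$. By comparison, if $\beta^*$ has rank one and $n\ge Cd$, then with high probability $\beta^*$ is the only point of the nuclear norm unit ball that fits the data \citep{CRPW12}.

\subsection{Complexity results with semidefinite knowledge}\label{subsec:psd}

Let $\Den_d$ be the set of positive semidefinite $d\times d$ matrices of trace one, with $d\ge2$, and let $\mathbb{I}$ be the identity matrix.

\begin{theorem}[Cost of replacing a semidefinite constraint]\label{thm:psd}
Let $\B\supseteq\Den_d$ have a description of size $K$, and let $M\ge1$.
\begin{enumerate}
\item[(a)] If $\B-\mathbb{I}/d\subseteq M(\Den_d-\mathbb{I}/d)$, then $K+d\ge\exp(cd/M)$.
\item[(b)] If $w(\B)\le M\,w(\Den_d)$, then $K+d\ge\exp(cd/M^2)$.
\end{enumerate}
\end{theorem}

\textit{Intuition:} Checks on $D$ signs allow all pairs to have correlation about $-1/D$. Positive semidefiniteness forbids this unless $D$ is of order $d$.

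\textit{Relation to standard results:} For polytopes and constant $M$, \citet{Faw21} proved the lower bounds $\exp(c\sqrt d)$ in (a) and $\exp(cd^{1/3})$ in (b). \citet{SP23} extended them to products of small semidefinite cones, which include second order cones. Polytopes with $\exp(O(d))$ vertices achieve a constant $M$ \citep{AS17}, so the linear exponent in Theorem \ref{thm:psd} is optimal.

\subsection{The decomposition behind the bounds}\label{subsec:tool}

For $f:\cube^m\to\R$ write $f(z)=\sum_S\hat f(S)z^S$ and $\|f\|_A=\sum_S|\hat f(S)|$. Norms $\|f\|_\tau$ of functions refer to the uniform probability measure. Put
\[
F_\rho[a,b](z)=\sum_S\rho^{|S|}\,\hat a(S)\,\hat b(S)\,z^S .
\]
Then $F_1[a,b](z)=\E_\xi\,a(\xi)b(\xi\circ z)$ is the convolution of $a$ and $b$, and $F_\rho$ is its smoothing by noise. Let $\Jun_D$ be the cone of sums of nonnegative functions that each depend on at most $D$ variables.

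\begin{theorem}[Smoothed convolutions are local]\label{thm:tool}
\leavevmode
\begin{enumerate}
\item[(a)] To each nonnegative function $a$ on $\cube^m$ one can assign numbers $W_I(a)\ge0$, for $I\subseteq[m]$, with $\sum_IW_I(a)^2=\|a\|_2^2$, so that the following holds. For all $a,b\ge0$,
\[
F_{1/5}[a,b]=\sum_{I\subseteq[m]}J_I,\qquad \|J_I\|_A\le2^{-|I|}\,W_I(a)\,W_I(b),
\]
where $J_I$ is nonnegative and depends only on the variables in $I$.
\item[(b)] For each $\rho\in[1/4,1)$ there is a constant $C_\rho$ such that, for all $a,b\ge0$, $\eta\in(0,1/2]$ and $D\ge C_\rho\log(1/\eta)$, some $J\in\Jun_D$ satisfies
\[
\|F_\rho[a,b]-J\|_A\le\eta\|a\|_2\|b\|_2 .
\]
\end{enumerate}
\end{theorem}

\textit{Intuition:} Convex duality writes the slack of a valid inequality as a short sum of products $a(\xi)b(\zeta)$. Averaging over sign changes turns the products into convolutions, and the theorem turns the convolutions into local constraints. Neither bound depends on $m$. Part (b) allows arbitrarily little noise, which gives the factor $1-\epsilon$ in Theorem \ref{thm:general}. In part (a) the weights of $b$ do not depend on $a$, which gives the exact order in Theorem \ref{thm:rank}.

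\section{Related Work}\label{sec:related}

\citet{TR14} bound the complexity of a given constrained class, in part by choosing feasible dual variables. We use duality in the opposite direction, to limit what any constrained class can achieve. \citet{CJ13} showed how weaker relaxations trade computation for data, and \citet{BaM16} studied the Rademacher complexity of sum of squares relaxations in tensor completion. Those results concern particular families of relaxations.

Lower bounds for all formulations go back to \citet{Yan91}, whose factorization theorem was extended to general cones by \citet{GPT13}. \citet{BN01} showed that second order cones have short polyhedral approximations. \citet{BFPS15} found a spectrahedron that has none. The work closest to Theorems \ref{thm:rank} and \ref{thm:psd} is that of \citet{Faw21} and \citet{SP23}. The idea of restricting the slack matrix to sign vectors and studying it through the noise operator appears in Fawzi's proof. His estimates use hypercontractivity to bound a low degree part of each factor. We retain the positivity of the whole factor instead.

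The work closest to Theorems \ref{thm:general} and \ref{thm:tool} is that of \citet{CLRS16}, \citet{GLMWZ16} and \citet{KMR17}. The plan of approximating product functions by elements of $\Jun_D$ is theirs. The last two papers encode each sign by a gadget with logarithmically many bits. Theorem \ref{thm:tool} needs only a product of two bits and some noise. \citet{BR19} prove subexponential lower bounds for linear programs that refute random constraint satisfaction problems.

For semidefinite formulations, superpolynomial lower bounds are due to \citet{LRS15}. Exponential ones were obtained recently, for matchings \citep{OAI26}, for constraint satisfaction \citep{KL26}, and through bounded independence \citep{BI26}. A lower bound that holds for semidefinite formulations cannot give Theorem \ref{thm:rank} or Theorem \ref{thm:psd}, because the nuclear norm ball and $\Den_d$ have small semidefinite descriptions.

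We use three further known ideas. Induction on coordinates with a norm as the potential follows the proof of hypercontractivity by \citet{Bon70}. Rescaling semidefinite factors to bounded norm is due to \citet{BDP15}. Building local distributions by rounding locally positive semidefinite matrices is due to \citet{CMM09}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:tool}(a)}

Split off the first variable by writing $a=a_0+\xi_1a_1$ and $b=b_0+\zeta_1b_1$, where $a_0,a_1,b_0,b_1$ are functions of the other variables. Nonnegativity means that $|a_1|\le a_0$ and $|b_1|\le b_0$. We have
\begin{equation}\label{eq:split}
F_\rho[a,b]=F_\rho[a_0,b_0]+\rho z_1F_\rho[a_1,b_1].
\end{equation}
Since $F_\rho$ is bilinear, any rewriting of the tensor $a_0\otimes b_0+\rho z_1\,a_1\otimes b_1$ gives a rewriting of $F_\rho[a,b]$.

Let $\rho=1/5$. For $s=\pm1$ define the nonnegative functions
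\[
U_{0,s}a=\frac{a_0+s\sqrt\rho\,|a_1|}{\sqrt2},\qquad U_{1,s}a=\sqrt\rho\,\max\{sa_1,0\}.
\]
They satisfy two identities:
\begin{align}
a_0\otimes b_0+\rho z_1\,a_1\otimes b_1&=\sum_sU_{0,s}a\otimes U_{0,-s}b+\sum_{s,s'}(1+ss'z_1)\,U_{1,s}a\otimes U_{1,s'}b,\label{eq:id1}\\
a_0^2+a_1^2&=\sum_s(U_{0,s}a)^2+4\sum_s(U_{1,s}a)^2.\label{eq:id2}
\end{align}
Indeed, the first sum in \eqref{eq:id1} is $a_0\otimes b_0-\rho|a_1|\otimes|b_1|$, and the second is $\rho|a_1|\otimes|b_1|+\rho z_1a_1\otimes b_1$. The right side of \eqref{eq:id2} is $a_0^2+5\rho a_1^2$.

For $I\subseteq[m]$ and $s\in\cube^m$, remove the variables in order. At step $i$ apply $U_{1,s_i}$ if $i\in I$, and $U_{0,s_i}$ otherwise. The result is a number $a_{I,s}\ge0$. Set
\[
W_I(a)^2=4^{|I|}\sum_sa_{I,s}^2 .
\]
Iterating \eqref{eq:id2} gives $\sum_IW_I(a)^2=\|a\|_2^2$. Write $s=(t,v)$ with $t\in\cube^I$ and $v\in\cube^{[m]\setminus I}$. Iterating \eqref{eq:split} and \eqref{eq:id1} gives $F_\rho[a,b]=\sum_IJ_I$, where
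\[
J_I(z)=\sum_v\sum_{t,t'}a_{I,(t,v)}\,b_{I,(t',-v)}\prod_{i\in I}(1+t_it_i'z_i)\ \ge0 .
\]
For $S\subseteq I$,
\[
\hat J_I(S)=\sum_v\Big(\sum_tt^Sa_{I,(t,v)}\Big)\Big(\sum_tt^Sb_{I,(t,-v)}\Big).
\]
By Parseval's identity on $\cube^I$,
\[
\sum_{S\subseteq I}\sum_v\Big(\sum_tt^Sa_{I,(t,v)}\Big)^2=2^{|I|}\sum_sa_{I,s}^2=2^{-|I|}W_I(a)^2,
\]
and likewise for $b$. The Cauchy--Schwarz inequality over the pairs $(S,v)$ gives the bound on $\|J_I\|_A$.\qed

\subsection{Proof of Theorem \ref{thm:tool}(b)}

Put $r=\sqrt\rho$, $\gamma=1-r\in(0,1/2]$ and $\tau=1+r=2-\gamma$. The hypercontractive inequality \citep{Bon70} states that $\sum_Sr^{|S|}\hat f(S)^2\le\|f\|_\tau^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:hyper}
\sum_Sr^{|S|}|\hat f(S)|\,|\hat f'(S)|\le\|f\|_\tau\|f'\|_\tau
\end{equation}
for any two functions $f,f'$ on a cube. The next lemma replaces \eqref{eq:id1} and \eqref{eq:id2}. It splits a product into a part that ignores the current variable and a part that reads it, and it charges extra for reading.

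\begin{lemma}\label{lem:step}
Let $L=\lceil144/\gamma^2\rceil$ and $\lambda=1+\gamma4^{-L-4}$. For all $a,b\ge0$ there are finite lists $\Pi_0,\Pi_{+1},\Pi_{-1}$ of pairs of nonnegative functions such that, for both values $z=\pm1$,
\begin{gather*}
a_0\otimes b_0+\rho z\,a_1\otimes b_1=\sum_{(f,f')\in\Pi_0}f\otimes f'+\sum_{(f,f')\in\Pi_z}f\otimes f',\\
\sum_{(f,f')\in\Pi_0}\|f\|_\tau\|f'\|_\tau+\lambda\sum_{(f,f')\in\Pi_z}\|f\|_\tau\|f'\|_\tau\ \le\ \|a\|_\tau\|b\|_\tau .
\end{gather*}
\end{lemma}

\begin{proof}
Call the left side of the inequality the \emph{cost}. The lemma is trivial if $a$ or $b$ is zero, so we scale to $\|a_0\|_\tau=\|b_0\|_\tau=1$. Put $\alpha=a_1/a_0$ and $\alpha'=b_1/b_0$, with $0/0=0$. Both take values in $[-1,1]$. We regard $\alpha$ as a random variable under the density $a_0^\tau$, and $\alpha'$ as one under the density $b_0^\tau$. Write $\|\cdot\|$ for the $L^\tau$ norm of a random variable, so that $\|a_0\varphi(\alpha)\|_\tau=\|\varphi(\alpha)\|$. The common factor $a_0\otimes b_0$ is omitted below. Let
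\[
N=\|a\|_\tau\|b\|_\tau,\qquad \nu^2=\E\alpha^2+\E\alpha'^2\le2 .
\]
If $\nu=0$, the single pair $(a_0,b_0)$ in $\Pi_0$ suffices. Assume $\nu>0$.

\smallskip\noindent\textbf{Elementary estimates:} For $y\ge-1$ let $R(y)=(1+y)^\tau-1-\tau y$. This function is nonnegative, and it grows as $y$ moves away from $0$ in either direction. By concavity of the $\tau$th root, every random variable $Y\ge-1$ satisfies
\begin{equation}\label{eq:norm}
\|1+Y\|\le1+\E Y+\E R(Y)/\tau .
\end{equation}
For $|y|\le1$ let $\Phi(y)=(R(y)+R(-y))/2=\sum_{j\ge1}\binom\tau{2j}y^{2j}$. The coefficients are nonnegative, their sum is $2^{\tau-1}-1\le1$, and the first is at least $3/8$. Hence
\begin{equation}\label{eq:phi}
\tfrac38y^2\le\tbinom\tau2y^2\le\Phi(y)\le\min\big\{y^2,\tbinom\tau2y^2+y^4\big\}.
\end{equation}
Since $N^\tau=(1+\E\Phi(\alpha))(1+\E\Phi(\alpha'))$, it follows that
\begin{equation}\label{eq:N}
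1+\nu^2/8\le N\le3,\qquad N\ge1+\frac{\E\Phi(\alpha)+\E\Phi(\alpha')}{\tau}-\nu^4 .
\end{equation}

\noindent\textbf{A reduction:} It suffices to decompose $1+rz\alpha\alpha'$ at cost at most $N+\gamma\nu^2/8$. Indeed, $1+\rho z\alpha\alpha'=\gamma+r(1+rz\alpha\alpha')$ then has cost at most
\[
\gamma+r\big(N+\gamma(N-1)\big)=N-\gamma^2(N-1)\le N .
\]

\noindent\textbf{A family of decompositions:} For a threshold $\theta\in(0,1]$ put $u=\max\{|\alpha|,\theta\}$ and $u'=\max\{|\alpha'|,\theta\}$. With independent uniform signs $\xi$ and $\zeta$,
\[
1+rz\alpha\alpha'=\frac{(1+u)(1-u')+(1-u)(1+u')}2+\E_{\xi,\zeta}\,(1+rz\xi\zeta)(u+\xi\alpha)(u'+\zeta\alpha').
\]
All factors are nonnegative. The first two products form $\Pi_0$, and the four products in the expectation form $\Pi_z$. Apply \eqref{eq:hyper} on one bit to the functions $\xi\mapsto\|u+\xi\alpha\|$ and $\zeta\mapsto\|u'+\zeta\alpha'\|$. For both values of $z$, the cost is at most $N_0+\lambda N_1$, where
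\[
N_0=\tfrac12\big(\|1+u\|\,\|1-u'\|+\|1-u\|\,\|1+u'\|\big),\qquad N_1=\|u+\xi\alpha\|\,\|u'+\zeta\alpha'\| .
\]
In $N_1$, and from here on, the norms also average over $\xi$ and $\zeta$.

If $2^L\nu>1/2$, take $\theta=1$. Then $N_0=0$ and $N_1=N$, and $(\lambda-1)N\le3\gamma4^{-L-4}\le\gamma\nu^2/8$, as required. So assume $2^L\nu\le1/2$, and consider thresholds with $\nu\le\theta\le1/2$.

\smallskip\noindent\textbf{Bounding $N_1$:} Put $s=u-\theta$ and $s'=u'-\theta$. Since $0\le s\le\alpha^2/\theta$, we have $\E s\le\nu^2/\theta$. Apply \eqref{eq:norm} to $Y=(s+\xi\alpha)/\theta$. If $|\alpha|\le\theta$, then $\E_\xi R(Y)=\Phi(\alpha/\theta)$. Otherwise $1+Y$ is $0$ or $2|\alpha|/\theta$ with equal probability, and $\E_\xi R(Y)\le2(|\alpha|/\theta)^\tau$. Define $\Psi(y)=\Phi(y)$ for $0\le y\le1$ and $\Psi(y)=2y^\tau$ for $y>1$. Then $\Psi(y)\le2y^2$, and
\[
\|u+\xi\alpha\|\le\theta+\E s+\frac\theta\tau\E\Psi(|\alpha|/\theta)\le\theta+3\nu^2/\theta .
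\]
The same holds for the primed variables. Hence $N_1\le16\theta^2$, and
\begin{equation}\label{eq:N1}
N_1\le\theta^2+\theta(\E s+\E s')+\frac{\theta^2}\tau\big(\E\Psi(|\alpha|/\theta)+\E\Psi(|\alpha'|/\theta)\big)+\frac{9\nu^4}{\theta^2}.
\end{equation}

\noindent\textbf{Bounding $N_0$:} We have $s/(1\pm\theta)\le|\alpha|$, and $s=0$ when $|\alpha|\le\theta$. So \eqref{eq:norm}, applied to $Y=\pm s/(1\pm\theta)$, gives
\[
\|1\pm u\|\le(1\pm\theta)\pm\E s+(1\pm\theta)P_\pm,\qquad P_\pm=\frac1\tau\E\big[R(\pm|\alpha|)1_{|\alpha|>\theta}\big]\le2\nu^2 .
\]
Multiply these bounds by their primed versions of the opposite sign, and average. In each product, the two corrections to $1+\theta$ and $1-\theta$ multiply to at most $(4\nu^2/\theta)(2\nu^2)$. Therefore
\begin{equation}\label{eq:N0}
N_0\le1-\theta^2-\theta(\E s+\E s')+\frac1\tau\big(\E[\Phi(\alpha)1_{|\alpha|>\theta}]+\E[\Phi(\alpha')1_{|\alpha'|>\theta}]\big)+\frac{8\nu^4}{\theta^2}.
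\end{equation}

\noindent\textbf{Choosing the threshold:} Let $\omega(y)=\min\{y^2,y^{-\gamma}\}$. By \eqref{eq:phi} and the definition of $\Psi$,
\[
\theta^2\Psi(|\alpha|/\theta)+\Phi(\alpha)1_{|\alpha|>\theta}\le\Phi(\alpha)+2\alpha^2\omega(|\alpha|/\theta).
\]
Adding \eqref{eq:N1} and \eqref{eq:N0} and using \eqref{eq:N}, we get
\[
N_0+N_1-N\le2\E\big[\alpha^2\omega(|\alpha|/\theta)\big]+2\E\big[\alpha'^2\omega(|\alpha'|/\theta)\big]+18\nu^4/\theta^2 .
\]
Sum this over $\theta=2^j\nu$ for $j=1,\dots,L$. For every $y\ge0$ we have $\sum_j\omega(2^{-j}y)\le4/3+1/(1-2^{-\gamma})\le3/\gamma$. So the total is at most $6\nu^2/\gamma+6\nu^2\le9\nu^2/\gamma$. Some $j$ therefore has
\[
N_0+N_1-N\le\frac{9\nu^2}{\gamma L}\le\frac{\gamma\nu^2}{16}.
\]
For this $j$ we also have $(\lambda-1)N_1\le\gamma4^{-L-4}\cdot16\cdot4^L\nu^2=\gamma\nu^2/16$. The cost is at most $N+\gamma\nu^2/8$.
\end{proof}

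\noindent\textit{Continuing with the proof of Theorem \ref{thm:tool}(b):} Let $N=\|a\|_\tau\|b\|_\tau\le\|a\|_2\|b\|_2$. Put $k=\lceil\log(2/\eta)/\log\lambda\rceil$ and $\ell=\lceil2k/\gamma\rceil$. We maintain a finite list of triples $(\pi,f,f')$. Here $\pi$ is the indicator of a subcube that fixes $|\pi|\le k$ variables, and $f,f'\ge0$ are functions of the variables that this triple has not yet processed. The list satisfies
\[
F_\rho[a,b]=\sum\pi\,F_\rho[f,f'],\qquad N-V\in\Jun_k,\quad\text{where } V=\sum\lambda^{|\pi|}\|f\|_\tau\|f'\|_\tau\,\pi .
\]
Start with the single triple $(1,a,b)$. While some triple has $|\pi|<k$ and an unprocessed variable $z_i$, apply Lemma \ref{lem:step} to that variable. The pairs in $\Pi_0$ inherit $\pi$, and the pairs in $\Pi_{\pm1}$ receive $\pi\cdot1_{z_i=\pm1}$. By \eqref{eq:split}, the identity is preserved. The function $V$ decreases by $\pi$ times a nonnegative function of $z_i$, which is an element of $\Jun_k$. So $N-V$ stays in $\Jun_k$.

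When the process ends, call a triple \emph{stopped} if $|\pi|=k$. In every other triple $f$ and $f'$ are nonnegative constants, so the triple contributes an element of $\Jun_k$.

For a stopped triple put $B=\|f\|_\tau\|f'\|_\tau$. Split $F_\rho[f,f']=H_{\le}+H_{>}$ into its parts of degree at most $\ell$ and above $\ell$. By \eqref{eq:hyper} and $\rho=r^2$, we have $\|H_\le\|_A\le B$ and $\|H_>\|_A\le r^\ell B$. As $1\pm z^S\ge0$, this gives $B+H_\le\in\Jun_\ell$. Since $N-V\in\Jun_k$, we also have $\lambda^{-k}N-\sum_{\rm stopped}B\pi\in\Jun_k$. Adding these facts,
\[
J:=F_\rho[a,b]+\lambda^{-k}N-\sum_{\rm stopped}\pi H_>\ \in\ \Jun_{k+\ell}.
\]
Averaging the inequality $V\le N$ over the cube gives $\sum_{\rm stopped}B\le2^kN$. The norm $\|\cdot\|_A$ is submultiplicative and $\|\pi\|_A=1$. Hence
\[
\|F_\rho[a,b]-J\|_A\le(\lambda^{-k}+2^ke^{-2k})N\le2\lambda^{-k}N\le\eta N .
\]
Finally, $k+\ell\le C_\rho\log(1/\eta)$ with $C_\rho=\exp(O((1-\rho)^{-2}))$.\qed

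\subsection{Proof of Theorem \ref{thm:general}}

We first turn a description into a sum of convolutions. Let $\B'=\B\cap[-1,1]^p$. This set is valid and has a description of size $K'=K+2p$. Put $\bar h(g)=\E_\xi\,h_{\B'}(g\circ\beta(\xi))$.

\begin{lemma}\label{lem:factor}
Let $\delta\in(0,1]$. There are at most $125K'\delta^{-3}$ functions $b_i:\cube^m\to\{0,1\}$, not depending on $g$, with the following property. For every $g\in\R^p$ there are functions $a_i:\cube^m\to[0,2\|g\|_1]$ such that, for every $\rho\in(0,1]$,
\[
\Big\|\,\bar h(g)-\sum_{S\in\Fam}\rho^{|S|}g_Sz^S-\sum_iF_\rho[a_i,b_i]\,\Big\|_A\le2K'\delta\|g\|_1 .
\]
\end{lemma}

\begin{proof}
\textbf{Reduction to small blocks:} A constraint $\|(y_1,\dots,y_r)\|_2\le t$ is equivalent to a chain $(t_{i-1}^2+y_i^2)^{1/2}\le t_i$ in new variables, with $t_0=0$ and $t_r=t$. Each link says that
\[
\begin{pmatrix}t_i+t_{i-1}&y_i\\y_i&t_i-t_{i-1}\end{pmatrix}\succeq0 .
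\]
Thus $\B'$ is the projection of a set $Q$ defined by linear equations and at most $K'$ constraints $M_j(v)\succeq0$, where each $M_j$ is affine and has order at most two.

\smallskip\noindent\textbf{Duality:} Let $v_0$ lie in the relative interior of $Q$. For any $v\in Q$, the point $v_0$ is a proper convex combination of $v$ and another point of $Q$. So $M_j(v)$ vanishes on the kernel of $M_j(v_0)$, and the same is then true on the affine hull of $Q$. Restrict to this hull, and compress each $M_j$ to the range of $M_j(v_0)$. Now $v_0$ is strictly feasible, so strong duality holds and the dual optimum is attained whenever the primal value is finite.

For each $\zeta\in\cube^m$ fix a point of $Q$ that projects to $\beta(\zeta)$, and let $Z_j(\zeta)$ be the value of $M_j$ there. Duality for the objective $g\circ\beta(\xi)$ gives matrices $Y_j(\xi)\succeq0$ with
\begin{equation}\label{eq:slack}
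h_{\B'}(g\circ\beta(\xi))-\sum_Sg_S\,\xi^S\zeta^S=\sum_j\tr\big(Y_j(\xi)Z_j(\zeta)\big).
\end{equation}
The terms on the right are nonnegative, so each is at most $2\|g\|_1$.

\smallskip\noindent\textbf{Rescaling:} Compress the $j$th block to the span of the ranges of the $Z_j(\zeta)$, and drop it if this span is zero. Choose a matrix of largest determinant in the convex hull of the $Z_j(\zeta)$. After a congruence on $Z_j$, and the inverse congruence on $Y_j$, this matrix is the identity. First order optimality of the determinant gives $\tr Z_j(\zeta)\le2$. Since the identity is in the convex hull, $\tr Y_j(\xi)\le2\|g\|_1$. The Frobenius norms obey the same bounds. The rescaled $Z_j$ do not depend on $g$.

\smallskip\noindent\textbf{Rounding:} The values of $Z_j$ lie in a ball of radius $2$ in dimension at most three. A maximal $\delta$-separated subset of them has at most $(5/\delta)^3$ points. Let $\tilde Z_j(\zeta)$ be a point of this subset nearest to $Z_j(\zeta)$. For each $j$ and each point $Z$ of the subset, define a pair of functions
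\[
a_i(\xi)=\tr(Y_j(\xi)Z),\qquad b_i(\zeta)=1_{\tilde Z_j(\zeta)=Z}.
\]
The right side of \eqref{eq:slack} becomes $\sum_ia_i(\xi)b_i(\zeta)+\sum_j\tr(Y_j(\xi)E_j(\zeta))$, where $E_j=Z_j-\tilde Z_j$ has Frobenius norm at most $\delta$. Substitute $\zeta=\xi\circ z$ and average over $\xi$. By Cauchy--Schwarz and Parseval, the $j$th error term has $A$-norm at most
\[
\sum_S\|\hat Y_j(S)\|_F\|\hat E_j(S)\|_F\le2\delta\|g\|_1 .
\]
This proves the lemma for $\rho=1$. Multiplying the coefficient of each $z^S$ by $\rho^{|S|}$ does not increase the $A$-norm, which gives the general case.
\end{proof}

\noindent\textit{Continuing with the proof of Theorem \ref{thm:general}:} For (a), take $\mu\in\Loc_D$ together with its extension, and set $\mu_S=0$ for $|S|>D$. Define $\Lambda(f)=\sum_S\hat f(S)\mu_S$. Then $\Lambda(1)=1$, $|\Lambda(f)|\le\|f\|_A$, and $\Lambda\ge0$ on $\Jun_D$.

Use Lemma \ref{lem:factor} with $\delta=\eta/(4K')$, and Theorem \ref{thm:tool}(b) with accuracy $\delta^4/125$. The assumption on $D$ permits this once $C_\rho$ is enlarged by a constant factor. Each $\Lambda(F_\rho[a_i,b_i])$ is then at least $-2\|g\|_1\delta^4/125$. Hence
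\[
\bar h(g)-\sum_S\rho^{|S|}g_S\mu_S\ge-4K'\delta\|g\|_1=-\eta\|g\|_1 .
\]
Since $h_\B\ge h_{\B'}$, part (a) follows.

For (b), take $\rho=1-\epsilon/(2q)$ and $\eta=\epsilon/(2p)$, so that $\rho^q\ge1-\epsilon/2$. The mean of $\beta(z)$ under the density $1\pm z^S$ is plus or minus a coordinate vector. So $h_{\Loc_D}(g)\ge\|g\|_\infty\ge\|g\|_1/p$, and the first claim follows from (a). Applying it to $g$ and to $-g$ gives
\[
\E_z\sup_{\beta\in\B}|(g\circ\beta(z))^T\beta|\ge(1-\epsilon)\max_{\mu\in\Loc_D}|g^T\mu| .
\]
Take the expectation over $g$, and recall that $g\circ\beta(z)$ has the same law as $g$.\qed

\subsection{Proof of Theorem \ref{thm:rank}}

Both lower bounds come from the following lemma.

\begin{lemma}\label{lem:matrix}
Let $d\ge1$. Let $\B$ have a description of size $K$ and contain $uv^T$ for all $u,v\in\cube^d$. Let $g$ be a $d\times d$ matrix with $N\ge1$ independent entries that are standard Gaussians or uniform signs, and with zeros elsewhere. Then $\E h_\B(g)\ge cN/\sqrt{\log(K+d)}$.
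\end{lemma}

\begin{proof}
Here $m=2d$, $z=(u,v)$ and $K'=K+2d^2$. Let $k$ be a positive integer to be chosen later, and put
\[
s=\frac1{6\sqrt k},\qquad\Gamma=\begin{pmatrix}\mathbb{I}&sg\\sg^T&\mathbb{I}\end{pmatrix}.
\]

\noindent\textbf{Local distributions:} Call $I\subseteq[m]$ \emph{good} if the principal submatrix $\Gamma_I$ is positive semidefinite, and \emph{bad} otherwise. Subsets of good sets are good. For good $S$, let $\mu_S$ be the expected product of the signs of a centered Gaussian vector with covariance $\Gamma_S$, with $\mu_\emptyset=1$. For bad $S$, let $\mu_S=0$. Put $\Lambda(f)=\sum_S\hat f(S)\mu_S$, so that $|\Lambda(f)|\le\|f\|_A$.

If $f\ge0$ depends only on a good set $I$, then $\Lambda(f)$ is the mean of $f$ at the signs of an $\mathcal N(0,\Gamma_I)$ vector. Thus $\Lambda(f)\ge0$. By Sheppard's formula, the moment for row $i$ and column $j$ is $\mu_{ij}=\frac2\pi\arcsin(sg_{ij})$ if $s|g_{ij}|\le1$, and it is zero otherwise. Therefore
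\begin{equation}\label{eq:value}
\E\sum_{i,j}g_{ij}\mu_{ij}\ge\frac{2s}\pi\sum_{i,j}\E\big[g_{ij}^2\,1_{|g_{ij}|\le6}\big]\ge\frac{sN}\pi .
\end{equation}

\noindent\textbf{Bad sets are rare:} Fix $I$ with $|I|\le k$. If $I$ is bad, then the corresponding submatrix $g_I$ has operator norm above $1/s$. In that case $y^Tg_Iy'>1/(2s)$ for some pair $y,y'$ from fixed $1/4$-nets of the two unit spheres. The nets can be chosen to give at most $9^k$ pairs. For each pair, the subgaussian tail bound gives probability at most $\exp(-1/(8s^2))=e^{-4.5k}$. So $\Pr(I\text{ is bad})\le4^{-k}$. It follows that, for sets of every size,
\begin{equation}\label{eq:bad}
4^{-|I|}\,\Pr(I\text{ is bad})\le4^{-k}.
\end{equation}

\noindent\textbf{Bad sets carry little weight:} Apply Lemma \ref{lem:factor} with $\rho=1/5$ and $\delta=2^{-k/4}$. By Theorem \ref{thm:tool}(a) and Cauchy--Schwarz,
\[
\Lambda(F_{1/5}[a_i,b_i])\ge-\sum_{I\text{ bad}}2^{-|I|}W_I(a_i)W_I(b_i)\ge-2\|g\|_1\Delta_i,\qquad\Delta_i^2=\sum_{I\text{ bad}}4^{-|I|}W_I(b_i)^2 .
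\]
The function $b_i$ does not depend on $g$, and so its weights do not either. Hence \eqref{eq:bad} gives $\E\Delta_i^2\le4^{-k}\|b_i\|_2^2\le4^{-k}$. No union bound over the sets $I$ is needed.

Applying $\Lambda$ to the expression in Lemma \ref{lem:factor}, we obtain
\[
\bar h(g)\ge\frac1{25}\sum_{i,j}g_{ij}\mu_{ij}-2\|g\|_1\Big(K'\delta+\sum_i\Delta_i\Big).
\]
We have $\E\|g\|_1^2\le d^4$. By symmetry of the entries, $\E h_\B(g)\ge\E\bar h(g)$. Together with \eqref{eq:value} and Cauchy--Schwarz, this yields
\[
\E h_\B(g)\ge\frac{N}{150\pi\sqrt k}-252\,d^2K'\,2^{-k/4}.
\]
For $k=\lceil C\log(K+d)\rceil$ with $C$ large enough, the second term is at most half of the first.
\end{proof}

\noindent\textbf{The lower bounds:} Part (b) is Lemma \ref{lem:matrix} with $N=n$. In part (a), $\sum_i\sigma_ix_i$ has the law of $\sqrt n\,G$, so $\Rad(\B)\ge w(\B)/\sqrt n$. The set $d\,\B$ contains all rank one sign matrices, and $K\ge d^3$. So Lemma \ref{lem:matrix} with $N=d^2$ gives
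\begin{equation}\label{eq:width}
w(\B)\ge cd/\sqrt{\log K}.
\end{equation}
Fixing a sign vector $v$ and optimizing over $u$ also gives $w(\B)\ge\E\|Gv\|_1/d=\sqrt{2d/\pi}$. The two estimates prove the lower bound in (a).

\smallskip\noindent\textbf{The upper bound:} Let $k\le d$ be the largest positive integer with $3d^25^k\le K$. If there is none, then $d^3\le K<15d^2$. In that case $d<15$, and the Frobenius unit ball proves the claim. Otherwise $K/d^2\ge K^{1/3}$ implies $k\ge c\min\{d,\log K\}$.

Split the rows into $\lceil d/k\rceil$ strips of at most $k$ rows. Write $\beta_j$ for the $j$th strip of $\beta$. Let $\mathcal N_j$ be a $1/2$-net of the unit sphere in the row coordinates of that strip, with at most $5^k$ points. Twice its convex hull contains the unit ball. Define $\B$ by the following constraints, with auxiliary variables $v_{j,y}\in\R^d$ and $t_j\in\R$:
\[
\beta_j=\sum_{y\in\mathcal N_j}y\,v_{j,y}^T,\qquad\sum_{y\in\mathcal N_j}\|v_{j,y}\|_2\le2t_j,\qquad\sum_jt_j^2\le1 .
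\]
With one more variable for each norm, this is a description of size $3d^25^k$. It contains $uv^T$ for all unit vectors $u$ and $v$: take $t_j$ to be the norm of the $j$th strip of $u$, and take each $v_{j,y}$ to be a nonnegative multiple of $v$. Every $\beta\in\B$ satisfies
\[
|\langle G,\beta\rangle|\le2\sum_jt_j\|G_j\|_{\rm op}\le2\Big(\sum_j\|G_j\|_{\rm op}^2\Big)^{1/2}.
\]
Since $\E\|G_j\|_{\rm op}^2\le Cd$, we get $\Rad(\B)\le Cd/\sqrt{nk}$.\qed

\subsection{Proof of Corollary \ref{cor:erm}}

Let $Q$ be the intersection of $\B$ with the Frobenius unit ball. It has a description of size $2K$. It contains all rank one matrices of norm one, and hence it contains $0$. By \eqref{eq:width}, $w:=w(Q)\ge c_0d/\sqrt{\log K}$ for an absolute constant $c_0$. We take $c$ small enough that $\sqrt n\le\epsilon w/4$.

Let $X$ be the map $\beta\mapsto(\beta^Tx_i)_{i\le n}$. For a subset $Q$ of the unit ball, the minimax inequality of \citet{Gor85} states that
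\[
\E\min_{\|v\|_2=1}\sup_{\beta\in Q}v^TX\beta\ge w(Q)-\sqrt n .
\]
The quantity inside the expectation is a $1$-Lipschitz function of the Gaussian entries. By Gaussian concentration it is at least $w/2$, except with probability $e^{-w^2/32}$. In that case the convex set $XQ$ contains the open ball of radius $w/2$.

Similarly, $\|X\beta^*\|_2\le\sqrt n+\epsilon w/8<\epsilon w/2$, except with probability $e^{-\epsilon^2w^2/128}$. When both events hold, some $\hat\beta\in\epsilon Q\subseteq\B$ satisfies $X\hat\beta=X\beta^*$. Its test error is $\|\hat\beta-\beta^*\|_F^2\ge(1-\epsilon)^2$.\qed

\subsection{Proof of Theorem \ref{thm:psd}}

For (a), consider the matrices $X\in d\,\B$ with unit diagonal, and keep their entries above the diagonal. This gives a set $\B_0$ with a description of size $K$. It is valid for the family of all pairs in $[d]$, because $zz^T/d\in\Den_d$. The hypothesis gives $X\succeq(1-M)\mathbb{I}$. So for $g=(-1,\dots,-1)$ and every $z$,
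\[
h_{\B_0}(g\circ\beta(z))=\sup_X\frac{d-z^TXz}2\le\frac{Md}2 .
\]
On any set of at most $D$ coordinates there are standard Gaussians with all pairwise correlations equal to $-1/D$. Their signs have consistent marginals. They define a point of $\Loc_D$ whose coordinates all equal $-\frac2\pi\arcsin(1/D)$. Thus $h_{\Loc_D}(g)\ge d(d-1)/(\pi D)$. Theorem \ref{thm:general}(b), with $\epsilon=1/2$ and $D=\lceil C\log(K+d)\rceil$, now gives $D\ge(d-1)/(\pi M)$. This proves (a).

For (b), let $d'=\lfloor d/2\rfloor$, and let $\B_1$ be the projection of $\B$ onto the upper right $d'\times d'$ block. It has a description of size $K$, and it contains $uv^T/(2d')$ for all sign vectors $u$ and $v$. By Jensen's inequality and Lemma \ref{lem:matrix},
\[
\frac{cd}{\sqrt{\log(K+d)}}\le w(\B_1)\le w(\B)\le M\,w(\Den_d)\le M\,\E\|G\|_{\rm op}\le2M\sqrt d .
\]
Rearranging proves (b).\qed

\section{Conclusion}

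For knowledge generated by hidden signs, $K$ linear, polygonal, quadratic and conic constraints reduce complexity no more than consistency checks on $O(\log K)$ signs do. For rank one matrices we found the exact rate at which constraints can be exchanged for examples. Matching a single semidefinite constraint takes exponentially many of them.

Two quantitative questions remain. For general families $\Fam$, our upper and lower bounds use local polytopes whose orders differ by a factor of order $\log m$. Also, our constant $C_{q,\epsilon}$ is $\exp(O(q^2/\epsilon^2))$, and we do not know whether a polynomial dependence is possible.

\end{document}
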